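# Exact Error Exponents for General Coded Computing: The Finite-Precision Straggler Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** General Coded Computing (GCC) protects a batch of function evaluations against stragglers by sampling a curve through the inputs and fitting a kernel regressor to the returned results. Its existing guarantees decay polynomially in the number of workers $N$. We determine how far this architecture can be pushed when the target is analytic and the encoder is the trigonometric interpolant of the batch. The minimax loss over all decoders is then $e^{-EN+o(N)}$. We find $E$ exactly, for every worker precision, under both worst-case and independent stragglers. One kernel ridge decoder attains it in both settings. Up to a term exponentially small in the batch size, $E$ is given by an explicit reverse water-filling formula. For large batches and independent stragglers, we also find in closed form the highest precision that survives decoding. Optimizing the workers' design points can add at most the exponent of replication. Finally, long runs of stragglers, which govern the existing analysis, contribute an exponentially small share of the optimal expected loss.

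## I. Introduction

Large computations are routinely divided among many workers, some of which fail to answer in time. Coded computing compensates for these *stragglers* by giving the workers redundant combinations of the inputs. For polynomial targets, Lagrange Coded Computing [2] recovers the outputs exactly from enough responses. Over the reals its accuracy is limited by the amplification of rounding errors, which has motivated better conditioned variants [3], [4].

Approximate schemes remove the restriction to polynomials. Following the rational scheme of [5], Moradi, Tahmasebi and Maddah-Ali [1] developed General Coded Computing, whose encoder and decoder are regularized fits in a reproducing kernel Hilbert space (RKHS). For a fixed batch and a twice differentiable target, they bound the mean-squared loss by $\mathcal O(S^3/N^3)$ with $S$ worst-case stragglers. When each worker straggles independently with probability $p$, they obtain $\mathcal O(\log_{1/p}^3(N)/N^3)$ by controlling the longest run of stragglers. Related work treats B-spline decoders [6], the ordering of the inputs [7], and adversarial workers [8]. The converse in [8] concerns the smoothing-spline decoder.

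Three questions are left open in [1]: what other smoothness assumptions give, whether the bounds can be matched by converses, and how much is gained by optimizing the design points. We study them for analytic targets, which include networks built from tanh, GELU and softmax layers. The loss can then decay exponentially, so the finite precision of the workers becomes part of the problem. A decoder that uses analyticity to bridge missing samples also amplifies the errors in the remaining ones.

The two extremes of this problem are classical. With exact samples, the optimal error for a bounded analytic function is the modulus of a Blaschke product [9], and the exact-arithmetic case of our results is essentially a consequence. With noisy data on a continuum or a sufficiently fine grid, the error is a fractional power of the noise level [10], [11]. Other nearby work concerns stable approximation from complete equispaced grids [12], contiguous submatrices of the Fourier matrix [13], [14], and random sampling inequalities [15]. To our knowledge, the exponent was not known when sampling, noise and erasures all act on the same exponential scale.

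Our analysis selects a subset of the surviving nodes by minimizing a discrete energy. This is a Fekete-point form of Rakhmanov's constrained equilibrium problem [16], and a similar energy is used for node design in [17]. The selection reduces the loss to an optimization over Green functions of a cylinder with arbitrarily many slits. Baernstein's star function [18] then shows that one slit is extremal.

The contributions are the following.

- **Exact exponents.** Theorems 2 and 3 give matching achievability and converse results in both straggler settings. Corollaries 1 and 2 evaluate them.
- **A sharp precision threshold.** Theorem 4 determines when the expected loss can match the squared error of a single worker on the exponential scale.
- **A limit on design-point optimization.** Theorem 5 bounds the exponent for every placement of the workers on the encoder curve.

Section II states the model and Section III collects tools. Sections IV and V treat the two straggler settings. Section VI proves the main results, and Section VII concludes. The lemmas are proved in the Appendix.

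### A. Notation

We close the interval $(-1,1)$ of [1] into the circle $\mathbb T=\mathbb R/2\mathbb Z$. For $t\in\mathbb T$, $|t|$ is the distance to $0$. Lebesgue measure is $\operatorname{Leb}$, logarithms are natural, and $\infty\cdot0=0$. Constants $C$ may depend on the fixed parameters, but not on $N$, the design points of the workers, or the straggler pattern.

## II. Problem Formulation

The master holds a batch $\mathbf X=[\mathbf x_1,\dots,\mathbf x_K]\in\mathbb R^{d\times K}$, normalized so that $\|\mathbf X\|_{\rm op}\le1$. We take $K=2m+1\ge3$ and $d\ge K$. As in [1], $K$ is fixed while $N\to\infty$.

Fix $R>1$. The target $f$ belongs to the class $\mathcal A_R$ of functions that are holomorphic and bounded by $1$ on $\{\mathbf z\in\mathbb C^d:\|\mathbf z\|_2<R\}$ and real at real points. Vector-valued targets can be handled one component at a time.

### A. General Coded Computing at Finite Precision

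1. *Encoding.* The design points are $\alpha_k=2k/K$ and, unless stated otherwise, $\beta_n=2n/N$. Worker $n$ receives $u_{\rm enc}(\beta_n)\in\mathbb R^d$, where
$$u_{\rm enc}(t)=\frac1K\sum_{k=1}^K\sum_{|j|\le m}e^{i\pi j(t-\alpha_k)}\,\mathbf x_k,\qquad u_{\rm enc}(\alpha_k)=\mathbf x_k .$$
2. *Computation.* Worker $n$ produces $y_n=f(u_{\rm enc}(\beta_n))+\varepsilon_n$ with $|\varepsilon_n|\le\eta$. We write
$$\eta^2=e^{-bN},\qquad 0<b\le\infty,$$
so that $b=\infty$ is exact arithmetic.
3. *Decoding.* Let $\mathcal F$ be the set of non-stragglers. A decoder is any measurable map from $(\mathbf X,\mathcal F,(y_n)_{n\in\mathcal F})$ to estimates $\widehat f(\mathbf x_k)$.

With $\mathcal L=\frac1K\sum_k|\widehat f(\mathbf x_k)-f(\mathbf x_k)|^2$, the two objectives are
$$J_{\rm wc}=\inf_{\rm dec}\ \sup_{f,\mathbf X,\boldsymbol\varepsilon}\ \max_{|\mathcal F|\ge N-S}\mathcal L,\qquad J_{\rm p}=\inf_{\rm dec}\ \sup_{f,\mathbf X,\boldsymbol\varepsilon}\ \mathbb E_{\mathcal F}\,\mathcal L .$$
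In $J_{\rm p}$, each worker straggles independently with probability $p\in(0,1)$. The decoder is chosen before $f$, since otherwise it could simply output the answer.

Define $a>0$ by
$$\frac{\sinh(\pi Ka)}{K\sinh(\pi a)}=R^2. \tag{1}$$
Parseval's identity gives $\|u_{\rm enc}(t+iy)\|_2^2\le\frac1K\sum_{|j|\le m}e^{-2\pi jy}$, which is less than $R^2$ for $|y|<a$. Hence $g=f\circ u_{\rm enc}$ is holomorphic and bounded by $1$ on the cylinder
$$\mathbb A=\{|\operatorname{Im}z|<a\}/2\mathbb Z .$$
As $K\to\infty$ we have $\pi a\sim\kappa/K$, where $\kappa>0$ solves $\sinh\kappa=R^2\kappa$.

**Remark 1.** Our upper bounds on the loss use only that $g$ is holomorphic and bounded on $\mathbb A$. They therefore apply, with some $a>0$, to every real-analytic target on $\mathbb R^d$ and every batch.

## III. Preliminaries

Let
$$\phi(z)=\tanh\frac{\pi z}{4a}\prod_{l\ge1}\tanh\frac{\pi(2l+z)}{4a}\tanh\frac{\pi(2l-z)}{4a},\qquad \Gamma=-\log|\phi| .$$
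On $|\operatorname{Im}z|<2a$, the function $\phi$ is holomorphic and vanishes only on $2\mathbb Z$, where its zeros are simple. It satisfies $\phi(z+2)=-\phi(z)$, and $|\phi|=1$ on $|\operatorname{Im}z|=a$. Thus $\Gamma$ is the Green function of $\mathbb A$ with pole at $0$.

On $\mathbb T$, $\Gamma$ is positive and even, and it is convex on $(0,2)$ because each term of the series is. It satisfies $\Gamma(t)\le C+\log(1/|t|)$ and $|\Gamma'(t)|\le C/|t|$. Moreover,
$$\int_{\mathbb T}\Gamma(t+iy)\,dt=\pi(a-|y|),$$
since the left side is affine on each side of $0$, vanishes at $\pm a$, and has slope jump $-2\pi$.

**Definition 1.** Let $\mathcal E\subset\mathbb T\setminus\{0\}$ be a finite, possibly empty, union of closed arcs of positive length. The Green function $G$ of $\mathbb A\setminus\mathcal E$ with pole at $0$ is called a *slit Green function*. We write $\omega$ for the restriction to $\mathcal E$ of harmonic measure seen from $0$, and $w(G)=\omega(\mathcal E)$.

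By standard potential theory [19], $G$ vanishes continuously on $\mathcal E$, $0\le G\le\Gamma$, and
$$G(z)=\Gamma(z)-\int\Gamma(z-s)\,d\omega(s). \tag{2}$$
Consequently
$$\int_{\mathbb T}G(t+iy)\,dt=(1-w(G))\,\pi(a-|y|). \tag{3}$$

**Definition 2.** For $0<L<1$, let $G_L,\omega_L,w_L$ correspond to the single slit $\mathcal E=\{|t|\ge L\}$. Put $G_1=\Gamma$, $\omega_1=0$ and $w_1=0$.

The function $G_L$ is even and is positive on $(-L,L)$. The mass $w_L$ decreases continuously from $1$ to $0$. Every arc $\mathcal I$ satisfies
$$\omega_L(\mathcal I)\le C_L\operatorname{Leb}(\mathcal I)^{1/2}. \tag{4}$$
To see (4), apply $z\mapsto e^{i\pi z}$ and enlarge the domain to the sphere minus one circular arc. The harmonic measure there has a density with inverse square-root singularities at the two ends.

We use the following theorem, transferred from an annulus by the same map.

**Theorem 1** (Baernstein [18, Theorem A′]). *Let $u_1,u_2$ be subharmonic on $\mathbb A$. The function*
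$$\ell+iy\ \mapsto\ \sup_{\operatorname{Leb}(\mathcal B)=2\ell}\int_{\mathcal B}(u_1-u_2)(t+iy)\,dt+\int_{\mathbb T}u_2(t+iy)\,dt,$$
*with $\mathcal B\subseteq\mathbb T$ measurable, is subharmonic for $0<\ell<1$, $|y|<a$, and continuous for $0\le\ell\le1$, $|y|<a$.*

## IV. Worst-Case Straggler Setting

### A. Code Design

We keep the regularized decoder of [1] and change its norm. For real $v(t)=\sum_l\widehat v_le^{i\pi lt}$, let $\|v\|_a^2=\sum_l|\widehat v_l|^2e^{2\pi a|l|}$. This defines an RKHS with kernel
$$\Phi(t,s)=\frac{\sinh 2\pi a}{\cosh2\pi a-\cos\pi(t-s)} .$$
The decoder outputs $u^*_{\rm dec}(\alpha_k)$, where
$$u^*_{\rm dec}=\arg\min_v\ \sum_{n\in\mathcal F}|v(\beta_n)-y_n|^2+\eta^2\|v\|_a^2. \tag{5}$$
For $\eta=0$ we take the interpolant of least norm.

### B. Computational Analysis

By the representer theorem [20], $u^*_{\rm dec}=\sum_{n\in\mathcal F}c_n\Phi(\cdot,\beta_n)$, where $([\Phi(\beta_n,\beta_{n'})]+\eta^2\mathbf I)\mathbf c=\mathbf y$. Direct encoding takes $\mathcal O(NKd)$ arithmetic operations and direct decoding takes $\mathcal O(N^3)$. The splines of [1] are cheaper. Rounding at the master is not modelled.

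### C. Asymptotic Analysis

**Theorem 2** (Worst-case exponent). *Let $S=\lfloor\sigma N\rfloor$ with $0<\sigma<1$. Then*
$$\lim_{N\to\infty}-\frac1N\log J_{\rm wc}=E_{\rm wc}(b):=\inf_{0<L\le1}\Big\{b\,w_L+\int_{|t|>\sigma}G_L(t)\,dt\Big\}>0,$$
*and the decoder (5) attains this exponent.*

**Corollary 1** (Reverse water-filling). *Let*
$$c_{\rm wc}(\theta)=\frac2\pi\arccos\min\Big\{1,\ \sinh\Big(\frac{\pi\sigma}{2a}\Big)\cot\theta\Big\}.$$
*Then*
$$\Big|E_{\rm wc}(b)-\frac2\pi\int_0^{\pi/2}\min\{b,\ \pi a\,c_{\rm wc}(\theta)\}\,d\theta\Big|\le 8a\,e^{-\pi/(2a)} .$$

For fixed $R$, the right side is exponentially small in $K$.

## V. Probabilistic Straggler Setting

### A. Code Design

The decoder (5) is used unchanged. It needs neither $S$ nor $p$. The straggler distribution enters the analysis through
$$\psi(s)=-\tfrac12\log\big(p+(1-p)e^{-2s}\big),\qquad \psi'(s)=\frac{1-p}{1-p+pe^{2s}} .$$
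This function is strictly concave and increases from $0$ to $\frac12\log(1/p)$.

### B. Asymptotic Analysis

**Theorem 3** (Probabilistic exponent). *We have*
$$\lim_{N\to\infty}-\frac1N\log J_{\rm p}=E_{\rm p}(b):=\inf_{0<L\le1}\Big\{b\,w_L+\int_{\mathbb T}\psi(G_L(t))\,dt\Big\}>0,$$
*and the decoder (5) attains this exponent. For every $\rho\in(0,1)$ there is $\gamma>0$ such that the patterns containing $\rho N$ consecutive stragglers contribute at most $e^{-(E_{\rm p}(b)+\gamma)N}$ to its expected loss, for all large $N$.*

**Corollary 2** (Reverse water-filling). *Let*
$$c_{\rm p}(\theta)=\frac2\pi\int_0^\infty\psi'\big(\operatorname{arsinh}(v\cos\theta)\big)\frac{dv}{1+v^2}.$$
*Then*
$$\Big|E_{\rm p}(b)-\frac2\pi\int_0^{\pi/2}\min\{b,\ \pi a\,c_{\rm p}(\theta)\}\,d\theta\Big|\le 8a\,e^{-\pi/(2a)} .$$
*For $b\ge\pi a(1-p)$, the water-filling term equals $\pi a\,\big(\frac2\pi\arccos\sqrt p\big)^2$.*

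No exponent can exceed $b$, because the constant targets $\pm\eta$ can produce the same outputs. The next result says when $b$ is attained.

**Theorem 4** (Precision threshold). *Let*
$$c^*(p)=\frac{1-p-\frac4\pi\sqrt{p(1-p)}\,\arccos\sqrt p}{1-2p},\qquad c^*(\tfrac12)=\frac12-\frac1\pi .$$
*There is $a_0(p)>0$ such that whenever $a\le a_0(p)$, and hence for all large $K$,*
$$E_{\rm p}(b)=b\quad\Longleftrightarrow\quad b\le\pi a\,c^*(p).$$

**Remark 2.** Counting the surviving workers would suggest the factor $1-p$ in both results. The true factors are smaller:

| $p$ | $0.01$ | $0.1$ | $0.5$ | $p\to0$ |
|---|---|---|---|---|
| $(\frac2\pi\arccos\sqrt p)^2$ | $0.877$ | $0.632$ | $0.250$ | $1-\frac4\pi\sqrt p+\mathcal O(p)$ |
| $c^*(p)$ | $0.820$ | $0.529$ | $0.182$ | $1-2\sqrt p+\mathcal O(p)$ |

**Remark 3.** One run of stragglers attains the exponent in Theorem 2, whereas runs of linear length are negligible in Theorem 3. The converse of Theorem 3 instead weights the patterns so that a worker at distance $t$ from $\alpha_k$ survives with probability $\psi'(G_L(t))$. The harmful event is a gradual thinning of the workers around an input.

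### C. Optimization of Design Points

**Theorem 5.** *For arbitrary $\beta_1,\dots,\beta_N\in\mathbb T$, with repetitions allowed,*
$$\limsup_{N\to\infty}-\frac1N\log J_{\rm p}\le E_{\rm p}(b)+\frac1K\log\frac1p .$$

Placing $\lfloor N/K\rfloor$ workers at each $\alpha_k$ is replication, which achieves the exponent $\min\{b,K^{-1}\log(1/p)\}$. So the better of replication and the equidistant design has at least half the exponent of the best design. For $p=\frac12$, exact arithmetic and large $K$, the equidistant design is the better one as soon as $R\ge1.7$.

**Remark 4** (Other encoders). The constants above belong to the trigonometric encoder, but no encoder improves the order $1/K$ of the threshold. Let $b<\infty$, let the batch consist of standard basis vectors, and take arbitrary coded inputs of norm below $R$. Each has at most $R^4$ coordinates exceeding $1/R$ in modulus. For some $k$, at most $R^4N/K$ workers therefore hold such a $k$-th coordinate. If they all straggle, the targets $\pm(z_k/R)^D$ with $D=\lceil bN/(4\log R)\rceil$ can be rounded to zero at every survivor. The exponent is thus at most $b/2+R^4K^{-1}\log(1/p)$, which is less than $b$ once $b>2R^4K^{-1}\log(1/p)$.

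## VI. Proofs of the Main Results

### A. Proof of Theorem 2

The first lemma selects the nodes that carry information at precision $\eta$.

**Lemma 1.** *Every finite $\mathcal X\subset\mathbb T$ has a subset $\mathcal T$ such that $V_{\mathcal X}(t):=\sum_{x\in\mathcal T}\Gamma(t-x)$ satisfies*
$$V_{\mathcal X}(x)\ge\frac{bN}2\quad(x\in\mathcal X),\qquad \sum_{x'\in\mathcal T\setminus\{x\}}\Gamma(x-x')\le\frac{bN}2\quad(x\in\mathcal T). \tag{6}$$

Fix such a subset for each $\mathcal X$. Let $h=2/N$. Given $\mathcal F$ and $k$, put
$$\mathcal X=\{\beta_n-\alpha_k:n\in\mathcal F\},\qquad\mathcal X'=\{x\in\mathcal X:|x|\ge h\}.$$
The *cell* of $x$ is $[x-h/2,x+h/2]$, and $\mathcal U(\mathcal X)$ is the union of the cells of the points of $\mathcal X$.

**Lemma 2.** *(a) For equidistant design points, the decoder (5) satisfies*
$$|u^*_{\rm dec}(\alpha_k)-f(\mathbf x_k)|^2\le CN^5e^{-2V_{\mathcal X'}(0)} .$$
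*(b) There are a batch and a prior on admissible $(f,\boldsymbol\varepsilon)$ such that, for arbitrary design points, every decoder, every $\mathcal F$ and every $k$,*
$$\mathbb E_{f,\boldsymbol\varepsilon}|\widehat f(\mathbf x_k)-f(\mathbf x_k)|^2\ge C^{-1}N^{-6}e^{-2V_{\mathcal X}(0)} .$$

**Lemma 3.** *(a) For equidistant design points, there is a slit Green function $G$, depending on $\mathcal X$, with*
$$2V_{\mathcal X'}(0)\ge N\Big(b\,w(G)+\int_{\mathcal U(\mathcal X)}G\Big)-C\log N .$$
*If $b=\infty$, one can take $G=\Gamma$.*

*(b) For arbitrary design points and $0<L\le1$,*
$$2V_{\mathcal X}(0)\le Nb\,w_L+2\sum_{x\in\mathcal X}G_L(x)+C_L\log N .$$

Part (a) may involve a number of slits proportional to $N$. The next lemma replaces them by one.

**Lemma 4.** *Let $G$ be a slit Green function, and choose $L$ with $w_L=w(G)$. Then*
$$\int_{\mathcal B}G\le\int_{-\ell}^{\ell}G_L\qquad\text{whenever }\mathcal B\subseteq\mathbb T,\ \operatorname{Leb}(\mathcal B)=2\ell. \tag{7}$$
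*Moreover, $\int_{\mathbb T}\psi(G)\ge\int_{\mathbb T}\psi(G_L)$, and $G_L(t)$ is nonincreasing in $|t|$.*

Suppose $|\mathcal F|\ge N-S$. The complement of $\mathcal U(\mathcal X)$ has measure at most $2\sigma$. For the function $G$ of Lemma 3(a), relations (3) and (7) give
$$b\,w(G)+\int_{\mathcal U(\mathcal X)}G\ \ge\ b\,w_L+\int_{|t|>\sigma}G_L\ \ge\ E_{\rm wc}(b).$$
By Lemma 2(a), the loss of (5) is at most $N^Ce^{-NE_{\rm wc}(b)}$.

For the converse, let the $S$ workers nearest to $\alpha_1$ straggle, and take $k=1$. For fixed $L$, convergence of Riemann sums gives
$$2\sum_{x\in\mathcal X}G_L(x)=N\int_{|t|>\sigma}G_L+o(N).$$
Lemmas 2(b) and 3(b) yield $J_{\rm wc}\ge\exp\{-N(bw_L+\int_{|t|>\sigma}G_L)-o(N)\}$. Taking the infimum over $L$ proves the limit.

For positivity, note that $w_L$ is bounded below when $L\le(1+\sigma)/2$. For larger $L$ the integral is bounded below, because $G_L$ increases with $L$. ∎

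### B. Proof of Theorems 3 and 5

*Achievability.* The translates of $\Gamma$, together with $0$, form a compact subset of $L^1(\mathbb T)$. Its closed convex hull is compact, so by (2) the slit Green functions form a totally bounded set. Fix $\delta>0$ and a finite family $\mathcal N$ of slit Green functions that is $\delta$-dense in this set. The family does not depend on $N$. By (3), functions at $L^1$ distance at most $\delta$ have values of $w$ within $\delta/(\pi a)$. If $b=\infty$, take $\mathcal N=\{\Gamma\}$ instead.

Let $\overline G_n$ be the mean of $G$ over the cell of $\beta_n-\alpha_k$. Lemma 3(a) gives, for every $\mathcal F$,
$$e^{-2V_{\mathcal X'}(0)}\le N^Ce^{C\delta N}\sum_{G\in\mathcal N}\exp\Big(-Nb\,w(G)-2\sum_{n\in\mathcal F}\overline G_n\Big), \tag{8}$$
with $C$ independent of $\delta$. By independence and then Jensen's inequality on each cell,
$$\mathbb E\exp\Big(-2\sum_{n\in\mathcal F}\overline G_n\Big)=\prod_{n=1}^Ne^{-2\psi(\overline G_n)}\le\exp\Big(-N\int_{\mathbb T}\psi(G)\Big). \tag{9}$$
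By Lemma 4, each summand in (8) has expectation at most $e^{-NE_{\rm p}(b)}$. Apply Lemma 2(a), let $N\to\infty$, and then let $\delta\to0$.

*Long runs.* Restrict the expectation in (9) to the event that $\lceil\rho N\rceil$ specified consecutive workers straggle. Their factors become $p$. For large $N$, at least $\rho N/3$ of these workers are at distance at least $\rho/2$ from $\alpha_k$, and they have $\overline G_n\le\Gamma(\rho/4)$. The product is therefore multiplied by at most
$$\Big(\frac{p}{p+(1-p)e^{-2\Gamma(\rho/4)}}\Big)^{\rho N/3}.$$
This gain is exponential and independent of $\delta$. Summing over the $N$ positions of the run proves the last assertion of Theorem 3.

*Converse.* Fix $L$ and put $\chi=\psi\circ G_L$. For arbitrary design points, Lemmas 2(b) and 3(b) and independence give, for every $k$,
$$J_{\rm p}\ge N^{-C_L}\exp\Big(-Nb\,w_L-2\sum_{n=1}^N\chi(\beta_n-\alpha_k)\Big). \tag{10}$$
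By Lemma 4, the superlevel sets of $\chi$ are arcs. An arc of length $s$ contains at most $Ms/2+1$ of any $M$ equidistant points $t_1,\dots,t_M\in\mathbb T$. Integrating over the levels gives
$$2\sum_{j=1}^M\chi(t_j)\le M\int_{\mathbb T}\chi+\log\frac1p. \tag{11}$$

For equidistant workers, apply (11) with $M=N$ in (10) and take the infimum over $L$. This proves the limit in Theorem 3. Positivity follows as in Theorem 2.

For arbitrary workers, apply (11) with $M=K$ to each $\beta_n$, and average over $k$. Some $k$ then satisfies
$$2\sum_n\chi(\beta_n-\alpha_k)\le N\Big(\int_{\mathbb T}\chi+\frac1K\log\frac1p\Big).$$
With (10), this proves Theorem 5. ∎

### C. Proof of Corollaries 1 and 2

We compare the cylinder with the infinite strip. For $0<L\le\infty$ and $t\in\mathbb R$, define
$$\theta_L=\arcsin\tanh\frac{\pi L}{2a},\qquad\widetilde w_L=1-\frac{2\theta_L}\pi,\qquad\widetilde G_L(t)=\operatorname{arcosh}\max\Big\{1,\ \sin\theta_L\Big|\coth\frac{\pi t}{2a}\Big|\Big\}.$$
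The function $\widetilde G_L$ vanishes outside $(-L,L)$.

**Lemma 5.** *For $L\le1$, we have $\widetilde G_L\le G_L$ on $[-1,1]$ and $\widetilde w_L-w_L\le\epsilon_L(1-w_L)$, where*
$$0\le\epsilon_L\le\widetilde w_1\le\tfrac4\pi e^{-\pi/(2a)} .$$
*If $a\le\pi/4$, then also $\epsilon_L\le C_0\theta_L^2e^{-\pi/(2a)}$ for an absolute constant $C_0$.*

Let $I(G)$ denote $\int\psi(G)$ or $\int_{|t|>\sigma}G$, and let $c$ be $c_{\rm p}$ or $c_{\rm wc}$ accordingly. For $\widetilde G_L$ the integrals are taken on $\mathbb R$. The functional $I$ is monotone and $1$-Lipschitz in $L^1$. For $s>0$,
$$\operatorname{Leb}\{\widetilde G_L>s\}=\frac{4a}\pi\operatorname{artanh}\frac{\sin\theta_L}{\cosh s}=\frac{4a}\pi\int_0^{\theta_L}\frac{\cos\theta\cosh s}{\sinh^2s+\cos^2\theta}\,d\theta .$$
Under $\sinh s=v\cos\theta$, the last integrand times $ds$ becomes $dv/(1+v^2)$. Integrating over $s$ therefore gives
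$$\int\widetilde G_L=\pi a(1-\widetilde w_L),\qquad I(\widetilde G_L)=2a\int_0^{\theta_L}c(\theta)\,d\theta. \tag{12}$$
In the probabilistic case, the integration in $s$ carries the weight $\psi'(s)$. In the worst case, we integrate $(\operatorname{Leb}\{\widetilde G_L>s\}-2\sigma)_+$. This restricts the double integral to $\cosh s<\sin\theta\coth(\pi\sigma/2a)$, which is equivalent to $\arctan v<\frac\pi2c_{\rm wc}(\theta)$.

It follows that
$$\widetilde F(L):=b\widetilde w_L+I(\widetilde G_L)=\frac2\pi\Big(\int_0^{\theta_L}\pi a\,c(\theta)\,d\theta+\int_{\theta_L}^{\pi/2}b\,d\theta\Big).$$
Since $c$ is nondecreasing, $\inf_{0<L\le\infty}\widetilde F(L)$ is the water-filling term.

Let $F(L)=bw_L+I(G_L)$. If $b\ge\pi a$, then (3) gives $F(L)\ge F(1)$, and neither infimum depends on $b$. We may thus assume $b\le\pi a$.

For $L\le1$, Lemma 5, (3) and (12) give $\|G_L-\widetilde G_L\|_1=\pi a(\widetilde w_L-w_L)$. The two terms of $F(L)-\widetilde F(L)$ have opposite signs, so $|F(L)-\widetilde F(L)|\le\pi a\widetilde w_1$. For the same reason, $|\widetilde F(L)-\widetilde F(1)|\le\pi a\widetilde w_1$ when $L>1$. The infima therefore differ by at most $2\pi a\widetilde w_1\le8ae^{-\pi/(2a)}$.

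Finally, write $q=1-p$. Since $c_{\rm p}\le q$, the water-filling term for $b\ge\pi aq$ is
$$I(\widetilde G_\infty)=\frac{2a}\pi\int_{\mathbb R}-\log(1-q\operatorname{sech}^2x)\,dx=\frac{4a}\pi\arccos^2\sqrt p .$$
For the last equality, the integral vanishes at $q=0$. Its derivative in $q$ is $\int_{-1}^1(p+qv^2)^{-1}dv=2\arccos\sqrt p/\sqrt{pq}$, which is also the derivative of $2\arccos^2\sqrt p$. ∎

### D. Proof of Theorem 4

Since $E_{\rm p}$ is finite, we may assume $b<\infty$. Put
$$r(L)=\frac{\int_{\mathbb T}\psi(G_L)}{\pi a(1-w_L)}\in[0,1].$$
Then $E_{\rm p}(b)=b+\inf_L(1-w_L)(\pi a\,r(L)-b)$. Because $w_L\to1$ as $L\to0$, we have $E_{\rm p}(b)=b$ exactly when $b\le\pi a\inf_Lr(L)$.

Let $\overline c(\theta)$ be the mean of $c_{\rm p}$ on $[0,\theta]$. By (12) and Lemma 5,
$$0\le\int_{\mathbb T}\psi(G_L)-\pi a(1-\widetilde w_L)\,\overline c(\theta_L)\le\pi a(\widetilde w_L-w_L).$$
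Hence, for $a\le\pi/4$,
$$|r(L)-\overline c(\theta_L)|\le\epsilon_L\le C_0\theta_L^2e^{-\pi/(2a)} .$$

The integrand defining $c_{\rm p}(\theta)-c_{\rm p}(0)$ is nonnegative. On $1\le v\le2$ it is at least a positive multiple of $1-\cos\theta$, because $\psi''<0$. So $\overline c(\theta)\ge c_{\rm p}(0)+\gamma_p\theta^2$, where $\gamma_p>0$ depends only on $p$.

Once $C_0e^{-\pi/(2a)}\le\gamma_p$, we get $r(L)\ge c_{\rm p}(0)$ for all $L$, with convergence to $c_{\rm p}(0)$ as $L\to0$. It remains to evaluate this constant. Substituting $x=e^{-\operatorname{arsinh}v}$ gives
$$c_{\rm p}(0)=\frac{4q}\pi\int_0^1\frac{x^2\,dx}{(1+x^2)(p+qx^2)}=\frac{4q}{\pi(q-p)}\int_0^1\Big(\frac1{1+x^2}-\frac p{p+qx^2}\Big)dx=c^*(p).$$
At $p=\frac12$, the first integral gives $\frac12-\frac1\pi$ directly. ∎

## VII. Conclusion and Future Directions

For analytic targets, a trigonometric encoder and a change of decoding kernel turn the polynomial guarantees of GCC into exponential ones. No decoder improves the resulting exponents at any precision. Two questions remain.

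- **Other encoders.** Our exact converses fix the encoder curve. Remark 4 determines only the order of the precision threshold over all encoders.
- **Decoding cost.** We do not know whether the optimal exponents can be reached at the linear cost of the spline decoder.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

If $b=\infty$, take $\mathcal T=\mathcal X$. Otherwise choose $\mathcal T\subseteq\mathcal X$ to maximize
$$\frac{bN}2|\mathcal T|-\sum_{\{x,x'\}\subseteq\mathcal T}\Gamma(x-x'),$$
where the sum is over unordered pairs of distinct points. Adding a point cannot increase this quantity, which gives the first inequality of (6) on $\mathcal X\setminus\mathcal T$. On $\mathcal T$ we have $V_{\mathcal X}=\infty$. Removing a point cannot increase it either, which gives the second inequality. ∎

### B. Proof of Lemma 2

For a selected set $\mathcal T$ with potential $V$, let $\nu\in\{0,1\}$ be the parity of $|\mathcal T|$, and set
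$$B(z)=e^{i\pi\nu z/2}\prod_{x\in\mathcal T}\phi(z-x).$$
This function is $2$-periodic, and $|B|=e^{-V}$ on $\mathbb T$. On $|\operatorname{Im}z|=a$ we have $C^{-1}\le|B|\le C$. On $|\operatorname{Im}z|=3a/2$ we have $|B|\le C^N$.

*(a)* Since $|g|\le1$ on $\mathbb A$, Parseval's identity gives $\|g\|_a^2\le2$. The objective in (5) is thus at most $(N+2)\eta^2$ at $g$. Hence $\Delta(z)=(u^*_{\rm dec}-g)(\alpha_k+z)$ satisfies
$$\|\Delta\|_a\le4\sqrt N,\qquad|\Delta(x)|\le4\sqrt N\,\eta\quad(x\in\mathcal X).$$
These bounds also hold for $\eta=0$.

Take $\mathcal T$ selected from $\mathcal X'$. Integrate $\Delta(z)\cot(\pi z/2)/B(z)$ over the two circles $\operatorname{Im}z=\pm y$, and let $y\to a$. By Cauchy–Schwarz and Parseval, the integrals are at most $C\sqrt N$.

The residue at $0$ is $\frac2\pi\Delta(0)/B(0)$. At $x\in\mathcal T$, the second inequality of (6) gives $|B'(x)|\ge|\phi'(0)|\eta$, and $|\cot(\pi x/2)|\le N$. So each of these at most $N$ residues is $\mathcal O(N^{3/2})$, and is zero if $\eta=0$. The residue theorem gives $|\Delta(0)|\le CN^{5/2}|B(0)|$.

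*(b)* Let the batch consist of the first $K$ standard basis vectors.

*Step 1: realizing Fourier modes by targets.* The unitary coordinates $\zeta_j(\mathbf z)=K^{-1/2}\sum_{k\le K}e^{i\pi j\alpha_k}z_k$, for $|j|\le m$, satisfy $\zeta_j(u_{\rm enc}(t))=K^{-1/2}e^{i\pi jt}$. By (1), the numbers $\mu_j=e^{2\pi aj}/(KR^2)$ sum to one. Their mean $\overline\mu=\sum_jj\mu_j$ is positive.

For large $l$, choose positive integers $n_j=l\mu_j/\overline\mu+\mathcal O(1)$ with $\sum_jjn_j=l$, by rounding for $j\ne1$ and solving for $n_1$. Then
$$P_l=\prod_j(\sqrt K\zeta_j)^{n_j}$$
satisfies $P_l(u_{\rm enc}(t))=e^{i\pi lt}$. Let $n=\sum_jn_j$, so that $n_j/n=\mu_j(1+\mathcal O(1/l))$. The weighted AM–GM inequality gives
$$\sup_{\|\mathbf z\|_2<R}|P_l|=\prod_j\Big(\frac{KR^2n_j}{n}\Big)^{n_j/2}\le Ce^{\pi al}.$$
For the finitely many remaining $l\ge0$, take $P_l=(\sqrt K\zeta_1)^l$.

List the functions $1,\cos\pi lt,\sin\pi lt$ as $e_1,e_2,\dots$, with frequencies $l_1,l_2,\dots$. Taking real and imaginary parts of the coefficients of the $P_l$ gives real polynomials $Q_j$ with $Q_j\circ u_{\rm enc}=e_j$ and $\sup|Q_j|\le Ce^{\pi al_j}$ on the ball.

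*Step 2: the prior.* Let $r_j=\gamma_0e^{-\pi al_j}(1+l_j)^{-2}$, with $\gamma_0>0$ so small that $\sum_jr_j\sup|Q_j|\le1$. Set
$$f=\sum_j\xi_jr_jQ_j\in\mathcal A_R,\qquad\varepsilon_n=\eta\,\xi'_n,$$
where all the $\xi_j,\xi'_n$ are independent and uniform on $[-1,1]$.

*Step 3: an invisible shift.* Fix $\mathcal F$ and $k$, and take $\mathcal T$ selected from $\mathcal X$. Multiply $B$ by a unimodular constant so that $B(0)\ge0$, and expand
$$g_0(t):=\operatorname{Re}B(t-\alpha_k)=\sum_jd_je_j(t).$$
Shifting contours to heights $a$ and $3a/2$ gives $|d_j|\le C\min\{e^{-\pi al_j},C^Ne^{-3\pi al_j/2}\}$. Therefore $\sum_j|d_j|/r_j\le CN^3$. By (6), $|g_0(\beta_n)|\le\eta$ for $n\in\mathcal F$.

Let $\mathbf v$ be the shift that adds $\tau d_j/r_j$ to $\xi_j$ and $-\tau g_0(\beta_n)/\eta$ to $\xi'_n$ for $n\in\mathcal F$. The second part is omitted when $\eta=0$. With $\tau=1/(CN^3)$ we have $\|\mathbf v\|_1\le1$. The shift leaves every received value unchanged and adds $\tau B(0)$ to $f(\mathbf x_k)$.

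The points of the cube that remain in it after the shift have probability $\prod_j(1-|v_j|/2)\ge\frac12$, and the shift preserves measure on this set. The squared errors at such a point and at its image sum to at least $\frac12\tau^2B(0)^2$. The mean squared error is therefore at least $\frac18\tau^2B(0)^2$. ∎

### C. Proof of Lemma 3

*(a)* Let $\mathcal T$ be selected from $\mathcal X'$, write $V=V_{\mathcal X'}$, and put
$$W(s)=\frac1h\int_{\mathcal U(\mathcal T)}\Gamma(s-t)\,dt .$$
If $s'$ is at distance at least $h$ from $\mathcal T$ and $|s-s'|\le h/2$, then
$$|W(s)-V(s')|\le C\log N. \tag{13}$$
Indeed, the at most five points $x\in\mathcal T$ with $|x-s'|\le2h$ contribute $\mathcal O(\log N)$ to each of $W(s)$ and $V(s')$. For any other $x$, the two contributions differ by at most $Ch/|x-s'|$, and these bounds sum to $\mathcal O(\log N)$.

Let $G$ and $\omega$ correspond to $\mathcal E=\mathcal U(\mathcal X'\setminus\mathcal T)$. This set avoids $0$ and is empty if $b=\infty$. By (6) and (13), $W\ge bN/2-C\log N$ on $\mathcal E$. Using (2) and the vanishing of $G$ on $\mathcal E$,
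$$W(0)=\frac1h\int_{\mathcal U(\mathcal T)}G+\int W\,d\omega\ \ge\ \frac N2\int_{\mathcal U(\mathcal X')}G+\frac{bN}2w(G)-C\log N .$$
The set $\mathcal X\setminus\mathcal X'$ has at most two points, and $G\le\Gamma$. Replacing $\mathcal U(\mathcal X')$ by $\mathcal U(\mathcal X)$ therefore costs $\mathcal O(\log N)$. Now apply (13) with $s=s'=0$.

*(b)* The claim is immediate if $L=1$, $b=\infty$, $\mathcal T=\emptyset$ or $0\in\mathcal X$. Exclude these cases and write $V=V_{\mathcal X}$. We first show that
$$V(s)\le\frac{bN}2+2\Gamma(\operatorname{dist}(s,\mathcal T))\qquad(s\in\mathbb T). \tag{14}$$
This is clear if $|\mathcal T|\le2$. Otherwise, $s$ lies on an arc between consecutive points $x_1,x_2$ of $\mathcal T$. The sum of $\Gamma(\cdot-x)$ over the remaining points is convex on that arc. By (6), it is at most $bN/2$ at both ends. Adding the terms of $x_1$ and $x_2$ gives (14).

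By (4), $\omega_L\{s:\operatorname{dist}(s,\mathcal T)<e^{-v}\}\le\min\{1,C_LNe^{-v/2}\}$. Integrating over $v>0$ shows that the last term of (14) has $\omega_L$-integral at most $C_L\log N$. Hence (2) gives
$$V(0)=\sum_{x\in\mathcal T}G_L(x)+\int V\,d\omega_L\le\sum_{x\in\mathcal X}G_L(x)+\frac{bN}2w_L+C_L\log N .\qquad∎$$

### D. Proof of Lemma 4

On the rectangle $\mathcal Q=\{\ell+iy:0<\ell<1,\ |y|<a\}$, define
$$G^\star(\ell+iy)=\sup_{\operatorname{Leb}(\mathcal B)=2\ell}\int_{\mathcal B}G(t+iy)\,dt,\qquad H(\ell+iy)=\int_{-\ell}^{\ell}G_L(t+iy)\,dt .$$
Apply Theorem 1 with $u_1=-\int\Gamma(\cdot-s)\,d\omega(s)$ and $u_2=-\Gamma$. It shows that $G^\star+\pi|y|$ is subharmonic in $\mathcal Q$ and continuous up to the vertical sides.

The function $H$ is continuous on $\overline{\mathcal Q}$ and harmonic for $y\ne0$. Near $(-L,L)$, the function $G_L(z)+\log|z|$ is harmonic. With $\zeta=\ell+iy$,
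$$\int_{-\ell}^\ell\log|t+iy|\,dt=\pi|y|+2\operatorname{Re}(\zeta\log\zeta-\zeta).$$
Thus $H+\pi|y|$ is harmonic across $(0,L)$, and $G^\star-H$ is subharmonic in $\mathcal Q\setminus[L,1)$. Its boundary values are nonpositive:

- On $\ell=0$, both functions vanish.
- On $\ell=1$, they agree by (3), because $w(G)=w_L$.
- As $|y|\to a$, we have $G^\star-H\le\pi(a-|y|)\to0$.
- On the segment $[L,1)$, we have $H=\int_{\mathbb T}G_L=\int_{\mathbb T}G\ge G^\star$.

The maximum principle gives $G^\star\le H$. At $y=0$ this is (7).

Taking $G=G_L$ shows that $\int_{-\ell}^\ell G_L=G_L^\star(\ell)$, which is concave in $\ell$. Since $G_L$ is even, it is nonincreasing in $|t|$.

Finally, (7) with $\mathcal B=\{G>s\}$ gives $\int(G-s)_+\le\int(G_L-s)_+$ for every $s>0$. As $\int G=\int G_L$, it follows that $\int\min\{G,s\}\ge\int\min\{G_L,s\}$. The inequality for $\psi$ follows from
$$\psi(v)=\int_0^\infty\min\{v,s\}\,(-\psi''(s))\,ds .\qquad∎$$

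### E. Proof of Lemma 5

Let $\mathcal D_L$ be the strip $|\operatorname{Im}z|<a$ with the real rays $|t|\ge L$ removed. The map
$$\varphi(z)=\sin\theta_L\,\coth\frac{\pi z}{2a}$$
takes $\mathcal D_L$ conformally onto the complement of $[-1,1]$ in the sphere, with $\varphi(0)=\infty$. So the Green function of $\mathcal D_L$ restricts to $\widetilde G_L$ on $\mathbb R$. The harmonic measure $\widetilde\omega_L$ at $0$ is the pullback of the arcsine law, and the rays have mass $\widetilde w_L$.

The periodic lift of $G_L$ is positive and harmonic on $\mathcal D_L\setminus\{0\}$, with the same logarithmic pole at $0$. By minimality of the Green function, $\widetilde G_L\le G_L$.

Let $v(z)$ be the harmonic measure of $\partial\mathbb A$ in the domain of $G_L$, so that $v(0)=1-w_L$. We claim that $v(x)\le v(0)$ for $|x|<L$. Translating the Green function with pole at $x$ gives a slit Green function $G$ with $1-w(G)=v(x)$. On $\mathbb T$ it vanishes outside a set of measure $2L$. If $w_{L'}=w(G)$, then (3) and (7) force $G_{L'}$ to vanish on $|t|>L$. Hence $L'\le L$, which proves the claim.

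Lift $v$ to $\mathcal D_L$. On the rays it vanishes outside the windows $(2l-L,2l+L)$, $l\ne0$, apart from a null set. Let $\epsilon_L$ be the total $\widetilde\omega_L$-measure of these windows. Then
$$1-w_L=\int v\,d\widetilde\omega_L\le(1-\widetilde w_L)+\epsilon_L(1-w_L).$$
The windows lie in $|t|\ge1$, so domain monotonicity gives $\epsilon_L\le\widetilde w_1=\frac4\pi\arctan e^{-\pi/(2a)}$.

For the last assertion, put $\ell=\pi L/(2a)$, and note that $\theta_L$ is comparable to $\min\{\ell,1\}$. If $\ell\ge1$, the previous bound suffices. If $\ell\le1$ and $a\le\pi/4$, then $\varphi$ maps the $l$-th window to an interval of length $\mathcal O(\ell^2e^{-2\pi|l|/a})$ inside $[-0.8,0.8]$. The arcsine density is bounded there, and summing over $l\ne0$ finishes the proof. ∎
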